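# Quantum CVaR Minimization with Convex Lipschitz Losses: Nearly Tight Bounds on Queries and Qubits

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Value-at-Risk (CVaR) is the average loss over the worst $\beta$-fraction of scenarios. Skarlatos and Konofaos gave a bound of $\tilde O(d/\epsilon^3)$ quantum state-preparation queries for minimizing it to accuracy $\epsilon$, with $d$ assets and linear losses. We determine how far this bound can be lowered, allowing any bounded convex Lipschitz losses on the Euclidean ball or the simplex. For large $d$ and small $\epsilon$, with $S$ qubits and unlimited classical memory, the worst-case number of queries is
$$\frac1{\sqrt\beta}\min\left\{\frac1{\epsilon^2},\ \frac{d}{\epsilon\sqrt{\min\{S,d\}}}\right\}$$
up to logarithmic factors. This holds once $S$ exceeds a threshold logarithmic in $1/\epsilon$, $1/\beta$ and the number of scenarios. The algorithm needs only $O(\log(1/\epsilon))$ accurate subgradient averages, and it assumes neither smoothness nor a loss density. For $\beta\le1/2$, the lower bound already holds for long-only portfolios with linear losses. We also reduce the quantum query cost of minimizing an expectation of convex Lipschitz functions from $\tilde O(d^{3/2}/\epsilon)$ to $\tilde O(\sqrt d/\epsilon)$, provided a scenario can be evaluated at two points. Gates and classical computation are not counted.

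## 1 Introduction

CVaR is widely used to control the downside of a portfolio. Rockafellar and Uryasev [2] showed that minimizing it is a stochastic convex program with one extra variable, which plays the role of the Value-at-Risk (VaR). Their formulation also covers convex nonlinear losses, such as market impact or recourse costs.

The expensive resource is the scenario generator. At confidence level $\alpha$, only a fraction $\beta=1-\alpha$ of the scenarios is relevant, and classical stochastic methods use $\tilde O(1/(\beta\epsilon^2))$ samples [3, 4].

Amplitude estimation [5] lowers the cost of evaluating risk [6], and a single CVaR value takes $\tilde\Theta(1/(\epsilon\sqrt\beta))$ queries [7]. The mean of a random vector of norm at most one can be estimated with $\tilde O(\sqrt d/\epsilon)$ queries [8, 9]. These vector estimators use at least of order $d$ qubits [9, 10], and Huggins et al. [9] describe how to save qubits by spending more queries.

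Minimization is less well understood. Skarlatos and Konofaos [1] estimate a new subgradient at each of $\epsilon^{-2}$ steps, arrive at $\tilde O(d/\epsilon^3)$ queries, and budget logarithmically many logical qubits. They name nonlinear losses, lower bounds and resource tradeoffs as open directions. For nonsmooth stochastic convex optimization, the best published bounds known to us are due to Sidford and Zhang [11]. They prove $\tilde O(\min\{d^{3/2}/\epsilon,\ d^{5/8}/\epsilon^{3/2}\})$ and $\Omega(\min\{\sqrt d/\epsilon,\ \epsilon^{-2}\})$, with no limit on qubits. Both of their algorithms perform polynomially many mean estimations.

We show that logarithmically many mean estimations suffice when each scenario's loss is convex. All other steps use one tail sample each, and there are only $\tilde O(\sqrt d/\epsilon)$ of them. We then prove that the resulting method is optimal up to logarithmic factors at every qubit budget above a logarithmic threshold. The lower bound holds for the oracle of [1], which has nonnegative amplitudes and no garbage register.

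Several ingredients are borrowed. Our epochs follow variance reduction [12]. Carmon, Livni and Yehudayoff [13] split a convex loss into a linear part and a nonnegative remainder, which gives a $d/\epsilon$ term in their analysis of empirical risk minimization. Our inner loop combines continuous exponential weights [14], centroids of log-concave densities [15] and optimistic updates [16]. The lower bound uses the replacement of memory by a maximally mixed state [17], Fourier recording of queries [18], and the resemblance of subset states to random states [19]. The steps we add are a one-sided regret bound that makes variance reduction contract without smoothness, and an information bound obtained by continuing the oracle to complex parameters.

## 2 Main Propositions

The three propositions give (i) a reduction from minimization to a few mean estimations, (ii) its quantum cost, and (iii) a matching lower bound. Appendix A collects preliminaries and Appendix B contains the proofs.

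Scenarios $\omega$ belong to a set $\Omega$ of size $2^n$ and have an unknown law $p$. The losses $L(\cdot,\omega):\mathcal W\to[-1,1]$ are known convex functions on a compact convex set $\mathcal W\subset\mathbb R^d$, with chosen subgradients $\nabla L$. We assume one of two normalizations throughout:

- **(E)** $\mathcal W$ lies in the Euclidean unit ball and $\|\nabla L\|_2\le1$.
- **(S)** $\mathcal W$ lies in the probability simplex and $\|\nabla L\|_\infty\le1$.

Let $\beta=1-\alpha\in(0,1]$ and $\epsilon\in(0,1/2]$. To *solve* the problem is to output, with probability at least $2/3$, a point $w\in\mathcal W$ with $\mathrm{CVaR}_\alpha(w)\le\min_{\mathcal W}\mathrm{CVaR}_\alpha+\epsilon$. The notation $\tilde O$ hides powers of $\log(d|\Omega|/(\epsilon\beta))$. Put
$$T^\star(S)=\frac1{\sqrt\beta}\min\left\{\frac1{\epsilon^2},\ \frac{d}{\epsilon\sqrt{\min\{S,d\}}}\right\}.$$

**Proposition 1 (Few accurate subgradients suffice).** *The routines of Section 3 yield a portfolio with expected excess CVaR at most $\epsilon/10$, using $O(\log(1/\epsilon))$ calls to* Mean *at accuracy $\epsilon/200$ and $\tilde O(\sqrt d/\epsilon)$ calls to* Threshold *and* Sample.

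See Appendix B.1.

**Proposition 2 (Upper bound).** *There is an absolute constant $C_0$ such that the following hold.*

*(a) For every $S\ge C_0(n+\log(2/\beta))$, an $S$-qubit algorithm solves the problem with $\tilde O(T^\star(S))$ queries.*

*(b) Let $\alpha=0$ in setting (E), with no limit on qubits. Suppose the losses are accessible only through an oracle $|w,\omega,0\rangle\mapsto|w,\omega,\nabla L(w,\omega)\rangle$. Then $\tilde O(\sqrt d/\epsilon)$ calls to this oracle and to the scenario oracle suffice, with no dependence on $|\Omega|$.*

See Appendix B.2.

**Proposition 3 (Lower bound).** *There are absolute constants $c,d_0,\epsilon_0>0$ with the following property. Let $d\ge d_0$, $\epsilon\le\epsilon_0$ and $\beta\in(0,1]$. Let $\mathcal W$ be the whole ball in (E) or the whole simplex in (S). There are losses with $n=O(\log(1/(\epsilon\beta)))$ such that, for every $S$, an $S$-qubit algorithm that solves the problem for all $p$ makes at least $cT^\star(S)$ queries.*

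*If $\beta\le1/2$, the losses are affine. In (S) they then have the form $-w^\top r$ with $r\in[-1,1]^d$.*

See Appendix B.3.

## 3 Quantum Tail Oracles

### 3.1 Registers and Queries

As in [1], the input is a unitary $U$ with $U|0\rangle=\sum_\omega\sqrt{p_\omega}|\omega\rangle$. An algorithm must work for every such $U$. A query applies $U$ or $U^\dagger$, possibly controlled, and we count queries in the worst case.

An *$S$-qubit algorithm* has $S$ qubits, including the scenario register. Its classical memory, randomness and computation are unlimited. Between queries it may apply any quantum operation with finitely many classical outcomes, chosen according to the earlier outcomes. Its qubits may stay coherent throughout.

Write $y=(w,z)\in\mathcal Y=\mathcal W\times[-1,1]$ and $\|y\|=\|w\|+|z|$, where $\|w\|$ is the $\ell_2$ norm in (E) and the $\ell_1$ norm in (S). The dual norm $\|\cdot\|_*$ is the maximum of the dual norms of the two parts. A *tail field* is a known map $b:\Omega\to\mathbb R^{d+1}$ with
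$$\|b(\omega)\|_*\le2,\qquad \mathbb E\|b(\omega)\|_*\le8\beta .$$

Each routine below meets its specification up to an inverse-polynomial error in total variation, of any desired fixed degree.

### 3.2 A Coarse VaR Threshold

**Threshold**$(w,z)$ returns $z'\in[z,1]$ and a weight $q:\Omega\to[0,1]$. The weight equals $1$ where $L(w,\omega)>z'$ and $0$ where $L(w,\omega)<z'$. It also satisfies
$$\mathbb Eq\le4\beta,\qquad\text{and}\qquad \mathbb Eq\ge2\beta\ \text{ if } z'>z. \tag{1}$$
Thus the tail mass is controlled only up to a constant factor.

If $\beta\ge1/4$, return $z'=z$ and $q=\mathbf 1\{L>z\}$. Otherwise, list the scenarios $\omega_1,\omega_2,\dots$ by decreasing loss, and put $q^s(\omega_i)=\min\{1,(s-i+1)_+\}$ for $s\in[0,|\Omega|]$. The map $s\mapsto\mathbb Eq^s$ is nondecreasing and 1-Lipschitz, and it runs from $0$ to $1$.

Bisect on $s$, estimating $\sqrt{\mathbb Eq^s}$ within $\sqrt\beta/20$ by amplitude estimation (compare [6, 7]). Stop when the estimate is within $\sqrt\beta/10$ of $\sqrt{3\beta}$. Every earlier comparison is correct, so the search stops after $O(\log(|\Omega|/\beta))$ steps with $\mathbb Eq^s\in[2\beta,4\beta]$.

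Let $\hat z=L(w,\omega_{\lceil s\rceil})$. If $z<\hat z$, return $(\hat z,q^s)$. Otherwise return $z$ and the weight $\mathbf 1\{L>z\}\le q^s$. The cost is $\tilde O(\beta^{-1/2})$ queries on $n+O(\log(2/\beta))$ qubits.

### 3.3 Tail Samples

For a tail field $b$, **Sample**$(b)$ returns $h=32\,b(\omega)/\|b(\omega)\|_*$ with probability $p_\omega\|b(\omega)\|_*/(32\beta)$ for each $\omega$. With the remaining probability it returns $0$. Hence $\|h\|_*\le32$, and every function $\chi$ that is positively homogeneous of degree one satisfies
$$\mathbb E\chi(h)=\beta^{-1}\mathbb E\chi(b(\omega)). \tag{2}$$

To implement it, apply $U$ and raise a flag with probability $\|b(\omega)\|_*/2$. Then multiply the flagged amplitude by $1/(4\sqrt\beta)$ using fact (F1) of Appendix A. The resulting amplitude is at most $1/2$. This takes $\tilde O(\beta^{-1/2})$ queries on $n+O(1)$ qubits.

### 3.4 Tail Means with $S$ Qubits

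**Mean**$(b)$ estimates $\mathbb Eb/\beta$ within $\epsilon'$ in $\|\cdot\|_*$. It is a blockwise form of the estimators in [8–10], which we spell out to count the qubits.

Let $h$ be the output of the unmeasured Sample circuit. In (S) put $X=h$. In (E) put $X=\sqrt{d+1}\,Oh$ for a Haar-random orthogonal matrix $O$. In both cases it suffices to find every coordinate of $\mu=\mathbb EX$ within $\epsilon'$.

Split the coordinates into blocks $I$ of size at most $s=\min\{d+1,\lfloor S/4\rfloor\}$. For fixed $h$ and uniform $u\in\{\pm1\}^I$, the variable $\langle u,X_I\rangle$ is subgaussian with variance proxy $O(s)$ over $u$ and $O$. Clipping it to $[-\Lambda,\Lambda]$, with $\Lambda=\tilde O(\sqrt s)$, therefore causes an inverse-polynomial mean-square error.

Apply the Sample circuit, a rotation whose cosine is the clipped value divided by $\Lambda$, and the inverse circuit. This block-encodes the diagonal operator $u\mapsto\mathbb E[\mathrm{clip}\langle u,X_I\rangle]/\Lambda$. By (F2), $\tilde O(1+\tau\sqrt s)$ uses of it prepare, up to inverse-polynomial error,
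$$\bigotimes_{j\in I}\frac{e^{i\tau\mu_j}|{+1}\rangle+e^{-i\tau\mu_j}|{-1}\rangle}{\sqrt2}.$$
Run Kitaev's phase estimation [21] on all these qubits at once. That is, double $\tau$ from $\Theta(d^{-1/2})$ to $\Theta(1/\epsilon')$, and at each value measure logarithmically many copies, one after another, in two bases. Summed over the blocks, the cost is
$$\tilde O\!\left(\frac{d}{\epsilon'\sqrt{\beta\min\{S,d\}}}\right) \tag{3}$$
queries on $n+s+O(1)$ qubits.

### 3.5 The Complete Method

Let $\Psi(w,z)=\|w\|_2^2+z^2$ in (E) and $\Psi(w,z)=2\sum_iw_i\ln(dw_i)+z^2$ in (S). This function is 1-strongly convex for $\|\cdot\|$. It takes values in $[0,R^2]$, where $R^2=2$ in (E) and $R^2=1+2\ln d$ in (S). For an epoch length $m\geq2$ and a small absolute constant $c_1$, put
$$\varphi(x)=x+\tfrac14x_+,\qquad \rho=(d+1)\ln m/R^2,\qquad\lambda=c_1\sqrt\rho .$$

The method keeps an affine function $A_\omega$ for each scenario, initially zero. Let $e_z$ be the unit vector of the coordinate $z$. One epoch proceeds as follows.

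1. **Accurate average.** Set $g=e_z+\mathrm{Mean}(\nabla A)$.
2. **Inner loop.** For $t=1,\dots,m$, let $y_t=(w_t,z_t)$ be the mean of the density on $\mathcal Y$ given by
$$\pi_t(y)\propto\exp\Big(-\rho\Psi(y)-\lambda t\langle g,y\rangle-\lambda\sum_{s<t}\varphi(\langle h_s,y-y_s\rangle)\Big). \tag{4}$$
Obtain $(z_t',q_t)=\mathrm{Threshold}(y_t)$ and define
$$\ell_{t,\omega}(w,z)=q_t(\omega)\big[L(w_t,\omega)+\langle\nabla L(w_t,\omega),w-w_t\rangle-z\big].$$
Draw $h_t=\mathrm{Sample}(\nabla\ell_t-\nabla A)$.
3. **Update.** Replace $A_\omega$ by $\frac1m\sum_t\ell_{t,\omega}$.

The output is the average of the $w_t$ in the last epoch. Since $\|\nabla\ell_{t,\omega}\|_*=q_t(\omega)$, condition (1) ensures that every field used is a tail field.

## 4 Results and Analysis

The table compares query bounds in setting (E) at fixed $\beta$, omitting logarithms.

| Source | Losses | Qubits | Queries |
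|---|---|---|---|
| [1] | linear | logarithmic | $d/\epsilon^3$ |
| [11] | convex | unrestricted | $\min\{d^{3/2}/\epsilon,\ d^{5/8}/\epsilon^{3/2}\}$ |
| Propositions 2 and 3 (tight) | convex | logarithmic | $\min\{d/\epsilon,\ \epsilon^{-2}\}$ |
| Propositions 2 and 3 (tight) | convex | unrestricted | $\min\{\sqrt d/\epsilon,\ \epsilon^{-2}\}$ |

With logarithmically many qubits, the whole minimization costs no more than the $d/\epsilon$ queries that [1] allots to one subgradient, up to logarithms.

The two quantum speedups need different resources. The improvement from $1/\beta$ to $1/\sqrt\beta$ is available with logarithmically many qubits in every dimension. Any further improvement on $\epsilon^{-2}$ requires both $d\lesssim\epsilon^{-2}$ and $S\gtrsim(d\epsilon)^2$.

## 5 Future Work

### 5.1 Weaker gradient oracles

The algorithms of [11] need only unbiased gradients with bounded second moment. Proposition 2(b) needs convex Lipschitz losses in every scenario, and two evaluations on the same scenario. We do not settle the complexity for their weaker oracle.

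### 5.2 Running time

Rule (4) uses exact centroids. Approximating them, or replacing them by a cheaper update, is the natural step toward a bound on total running time.

## Appendix A. Preliminaries

**Conventions.** The letters $c,C$ denote positive absolute constants that may change from line to line. Mutual information is measured in nats. Volumes and densities refer to the affine hull of the domain.

**CVaR.** Put $f_\omega(w,z)=(L(w,\omega)-z)_+$ and $F(w,z)=z+\beta^{-1}\mathbb Ef_\omega(w,z)$. By [2], $\mathrm{CVaR}_\alpha(w)=\min_{z\in[-1,1]}F(w,z)$. This is convex in $w$. It equals the mean loss over the worst probability mass $\beta$, with atoms split if necessary.

**Standard facts.**

- **(F1)** [20] Suppose a circuit prepares a flagged component $v$, and $a\|v\|\le1/2$. Then $O((1+a)\log((2+a)/\delta))$ uses of the circuit and its inverse, with $O(1)$ extra qubits, prepare a flagged component $a'v$ with $|a'/a-1|\le\delta$.
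- **(F2)** [20] Given a block-encoding of a Hermitian contraction $H$, one can implement $e^{i\tau H}$ within $\delta$ using $O(\tau+\log(1/\delta))$ calls and $O(1)$ extra qubits.
- **(F3)** [22, 23] Marginals of log-concave functions are log-concave. A density on $\mathbb R$ equal to $e^{-ax^2/2}$ times a log-concave function has variance at most $1/a$. A centered log-concave variable with variance $\sigma^2$ satisfies $\Pr[|X|>s\sigma]\le e^{1-s}$.
- **(F4)** [24] Let $A$ be a smooth function of a standard Gaussian vector, with bounded derivatives of each order. Its Hermite component $A_j$ of degree $j$ satisfies $\|A_j\|_2^2=\|\mathbb E\nabla^jA\|^2/j!$, where the array has the Euclidean norm. For $r\ge2$, also $\|A_j\|_r\le r^{j/2}\|A_j\|_2$.

## Appendix B. Proofs of the Main Propositions

### B.1 Proof of Proposition 1 (Few accurate subgradients suffice)

**Step 1: A one-sided regret bound.** We claim that whenever $\|g\|_*,\|h_t\|_*\le32$, rule (4) guarantees, for every $y\in\mathcal Y$,
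$$\sum_{t=1}^m\langle g+h_t,y_t-y\rangle\le\frac14\sum_{t=1}^m\langle h_t,y-y_t\rangle_++CR\sqrt{d\ln m}. \tag{5}$$

Define
$$\phi_t(y)=\langle g,y-y_t\rangle+\varphi(\langle h_t,y-y_t\rangle),\qquad V_t=\rho\Psi+\lambda\sum_{s\le t}\phi_s,\qquad Z_t=\int_{\mathcal Y}e^{-V_t}.$$
Each $\phi_t$ is convex. We first show that $Z_t\le Z_{t-1}$.

Let $Z'=\int_{\mathcal Y}e^{-V_{t-1}(y)-\lambda\langle g,y-y_t\rangle}dy$. The integrand is proportional to $\pi_t$, whose mean is $y_t$. Jensen's inequality gives
$$Z_{t-1}/Z'=\mathbb E_{\pi_t}e^{\lambda\langle g,y-y_t\rangle}\ge1 .$$
Also $Z_t/Z'=\mathbb Ee^{-\varphi(X)}$, where $X=\lambda\langle h_t,y-y_t\rangle$ and $y\sim\pi_t$.

By strong convexity, $\Psi(y)-\langle h_t,y\rangle^2/(2\cdot32^2)$ is convex. So (F3) shows that $X$ is centered and log-concave, with standard deviation $\sigma\le32\lambda/\sqrt\rho=32c_1$. If $\sigma=0$, then $Z_t=Z'$. Otherwise, for small $c_1$, the tail bound in (F3) gives $\mathbb EX^4\le C\sigma^4$ and $\mathbb EX^2e^{2|X|}\le C\sigma^2$. Hölder's inequality then gives
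$$\mathbb EX_+=\tfrac12\mathbb E|X|\ge\frac{\sigma^3}{2\sqrt{\mathbb EX^4}}\ge c\sigma .$$
Since $e^{-\varphi(x)}\le1-\varphi(x)+x^2e^{2|x|}$, we obtain $\mathbb Ee^{-\varphi(X)}\le1-c\sigma/4+C\sigma^2\le1$ once $c_1$ is small enough. Therefore $Z_m\le Z_0\le\mathrm{vol}(\mathcal Y)$.

Now restrict the integral $Z_m$ to $(1-\frac1m)y+\frac1m\mathcal Y$. This set has volume at least $m^{-(d+1)}\mathrm{vol}(\mathcal Y)$. Its points are within $4/m$ of $y$, so on it $\sum_t\phi_t$ differs from its value at $y$ by at most $C$. Taking logarithms,
$$-\sum_t\phi_t(y)\le C+\frac{\rho R^2+(d+1)\ln m}{\lambda}\le CR\sqrt{d\ln m}.$$
This is (5).

**Step 2: The quantity that contracts.** Fix a minimizer $y^\star=(w^\star,z^\star)$ of $F$. For a family of affine functions $B_\omega\le f_\omega$, define
$$\mathcal E(B)=\beta^{-1}\mathbb E\big[f_\omega(y^\star)-B_\omega(y^\star)\big]\ge0 .$$
Convexity of $L$ gives $\ell_{t,\omega}\le f_\omega$ on $\mathcal Y$, with equality at $y_t'=(w_t,z_t')$. Hence $A_\omega\le f_\omega$ in every epoch. The number $\bar q(\omega)=-\partial_zA_\omega$ is nonnegative, and $\mathbb E\bar q\le4\beta$ by (1). Initially $\mathcal E(0)=F(y^\star)-z^\star\le2$.

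Write $\delta_t=z_t'-z_t\ge0$. Let $\mathbb E_t$ be the expectation over $h_t$, given everything that precedes it.

**Step 3: The right side of (5).** For each scenario,
$$(\ell_{t,\omega}-A_\omega)(y^\star)\le(f_\omega-A_\omega)(y^\star)$$
and
$$(\ell_{t,\omega}-A_\omega)(y_t)=(f_\omega-A_\omega)(y_t')+\delta_t\big(q_t(\omega)-\bar q(\omega)\big)\ge-\delta_t\bar q(\omega).$$
Subtract the second line from the first. The resulting upper bound is nonnegative, so it also bounds the positive part. By (2),
$$\mathbb E_t\langle h_t,y^\star-y_t\rangle_+\le\mathcal E(A)+4\delta_t. \tag{6}$$

**Step 4: The left side of (5).** Let $\epsilon'=\epsilon/200$. By (2), $g+\mathbb E_th_t$ is within $\epsilon'$ of the gradient of the affine function $z+\beta^{-1}\mathbb E\ell_{t,\omega}(y)$.

At $y^\star$ this function equals $F(y^\star)-\mathcal E(\ell_t)$. At $y_t$ it equals $F(y_t')+\delta_t(\mathbb Eq_t/\beta-1)$, which is at least $F(y_t')+\delta_t$ by (1). As $\mathcal Y$ has diameter at most $4$,
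$$\mathbb E_t\langle g+h_t,y_t-y^\star\rangle\ge F(y_t')-F(y^\star)+\mathcal E(\ell_t)+\delta_t-4\epsilon'. \tag{7}$$

**Conclusion.** We have $\|g\|_*\le5+\epsilon'$, so (5) applies at $y^\star$. Take expectations and insert (6) and (7). The terms $\delta_t$ cancel.

Let $\bar w$ be the epoch's average portfolio and $A^{\rm new}$ its updated family. Convexity gives $\mathrm{CVaR}_\alpha(\bar w)\le\frac1m\sum_tF(y_t')$, and $\mathcal E(A^{\rm new})=\frac1m\sum_t\mathcal E(\ell_t)$. Conditionally on the earlier epochs,
$$\mathbb E\big[\mathrm{CVaR}_\alpha(\bar w)-F(y^\star)+\mathcal E(A^{\rm new})\big]\le\tfrac14\mathcal E(A)+4\epsilon'+\frac{CR\sqrt{d\ln m}}m. \tag{8}$$
Choose $m=\tilde O(\sqrt d/\epsilon)$ so that the last term is at most $\epsilon/50$. Both the excess CVaR and $\mathcal E$ are nonnegative. After $J$ epochs, the expected excess is therefore at most $2\cdot4^{-J}+\frac43\cdot\frac{\epsilon}{25}$. This is at most $\epsilon/10$ for some $J=O(\log(1/\epsilon))$. ∎

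### B.2 Proof of Proposition 2 (Upper bound)

**Step 1: The dimension-dependent term.** With exact routines, Proposition 1 and Markov's inequality give success probability at least $9/10$. There are polynomially many calls, so the implemented routines can be coupled to exact ones except with total probability $1/10$.

The calls to Threshold and Sample cost $\tilde O(\sqrt d/(\epsilon\sqrt\beta))$ queries in total. This is dominated by the cost (3) of the calls to Mean. Every routine fits in $S$ qubits, and only classical data pass between calls.

**Step 2: The dimension-free term.** Keep $A=0$ and $g=e_z$, and replace (4) by mirror descent with regularizer $\Psi$. Its regret is $O(R\sqrt m)$ [3]. By (7) with $\epsilon'=0$, the average portfolio has expected excess $O(R/\sqrt m)$. Taking $m=O(R^2/\epsilon^2)$ costs $\tilde O(\epsilon^{-2}\beta^{-1/2})$ queries. The better of the two methods proves (a).

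**Step 3: Subgradient access.** For (b), omit $z$ and Threshold, and work on $\mathcal W$ with $f_\omega=L(\cdot,\omega)$ and $F=\mathbb Ef_\omega$. Let $\ell_{t,\omega}$ be the linearization of $f_\omega$ at $w_t$.

Let $v$ be a uniformly random iterate of the previous epoch, or a fixed point in the first epoch. Treat $(\omega,v)$ as the scenario, and let $A_{\omega,v}$ be the linearization of $f_\omega$ at $v$. With a fresh pair at each step, use
$$h_t=\nabla L(w_t,\omega)-\nabla L(v,\omega).$$
This takes two subgradient calls. Inequalities (6)–(8) hold as before, with $\delta_t=0$ and initially $\mathcal E(A)\le4$.

The vector $g$ now estimates the mean of $\nabla L(v,\omega)$, which has norm at most one. By [8, Theorem 3.5], such a mean can be estimated within $\epsilon'$, with inverse-polynomial failure probability, using $\tilde O(\sqrt d/\epsilon')$ calls. This proves (b). ∎

### B.3 Proof of Proposition 3 (Lower bound)

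We hide $k$ random signs in the tail and show that a good portfolio reveals $\Omega(k)$ information about them. We then bound the information that an $S$-qubit algorithm can collect. The notation in this subsection is local.

**Step 1: The market.** Let $\Gamma\ge2$ be a large constant, fixed at the end. Let $k$ be the largest power of two not exceeding $\min\{d/2,(32\Gamma\epsilon)^{-2}\}$. Put
$$\gamma=32\epsilon\sqrt k,\qquad\kappa=\Gamma\gamma\le1 .$$
The choice of $d_0$ and $\epsilon_0$ makes $k$ larger than any required constant.

Define exposures $a\in\mathbb R^k$ by $a_j=w_j-w_{k+j}$ in (S) and $a_j=w_j/\sqrt k$ in (E). In both cases $\|a\|_1\le1$, and every $a$ with $\|a\|_2\le k^{-1/2}$ is attainable.

Let $H_j\in\{\pm1\}^k$ be the rows of a Hadamard matrix $H$. Draw $\theta\in\{\pm1\}^k$ uniformly and set $\mu=\frac\gamma k\sum_j\theta_jH_j$, so that $\|\mu\|_2=\gamma$. Take a four-wise independent family of $O(k^2)$ sign vectors $s\in\{\pm1\}^k$ [25], and add their negatives. For $\beta\le1/2$, use the following scenario *types* $x$.

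| Type | Probability $P_\theta(x)$ | Loss |
|---|---|---|
| $(j,\pm)$, called informative | $\frac\beta{4k}(1\pm\gamma\theta_j)$ | $\frac34\mp\frac14\langle H_j,a\rangle$ |
| $s$ | uniform, with total mass $\beta$ | $\frac\gamma8\langle s,a\rangle$ |
| remainder | $1-\frac32\beta$ | $-1$ |

On the simplex, constants are linear in $w$, so these losses come from returns in $[-1,1]^d$. The worst mass $\beta$ consists of the informative types and the upper half of the second row. Hence
$$\mathrm{CVaR}_\alpha(w)=\tfrac38+\tfrac18\Big[-\langle\mu,a\rangle+\tfrac\gamma2\,\mathbb E_s|\langle s,a\rangle|\Big].$$
The second and fourth moments give $\|a\|_2/\sqrt3\le\mathbb E_s|\langle s,a\rangle|\le\|a\|_2$.

For $\beta>1/2$, delete the second row, double the informative probabilities, and give the remainder mass $1-\beta$. Use the informative losses $\frac12\mp\frac14\langle H_j,a\rangle+\frac\gamma8\|a\|_2$. Then $\mathrm{CVaR}_\alpha(w)=\frac12+\frac14[-\langle\mu,a\rangle+\frac\gamma2\|a\|_2]$.

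In both cases the informative probabilities lie in $[\beta/(8k),\beta/k]$. At $a=\mu/(\gamma\sqrt k)$ the bracket is at most $-16\epsilon$. So every $\epsilon$-optimal portfolio has a negative bracket, which implies
$$\langle\theta,Ha\rangle>\sqrt{k/12}\,\|Ha\|_2. \tag{9}$$
For fixed $a$, Hoeffding's inequality bounds the probability of (9) by $e^{-k/24}$. By data processing, an output that satisfies (9) with probability at least $1/2$ has
$$I(\theta;\text{output})\ge k/48-\ln2. \tag{10}$$

**Step 2: The oracles.** Let $K=O(k^2)$ be the number of types. Split each type $x$ into $N$ scenarios $(x,i)$ with the same loss, where $N$ is a sufficiently large fixed power of $\lceil1/(\epsilon\beta)\rceil$. An arbitrarily small perturbation makes their return vectors distinct, if desired, without affecting (9). Add scenarios of probability zero, including $|0\rangle$, to fill $n=O(\log(1/(\epsilon\beta)))$ qubits.

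For vectors $\phi_x\in\mathbb C^N$, put
$$|\psi\rangle=\sum_x\sqrt{P_\theta(x)}\,|x,\phi_x\rangle,\qquad U_{\theta,\phi}=\exp\Big(\tfrac\pi2\big(|\psi\rangle\langle0|-|0\rangle\langle\psi|\big)\Big).$$
This operator is always unitary and is $\frac\pi2$-Lipschitz in $\psi$. If every $\phi_x$ is a nonnegative unit vector, it is a valid input oracle with type probabilities $P_\theta$.

Put $S'=\min\{S,k\}$. Suppose, for a small constant $\delta$, that a successful algorithm makes $T$ queries with
$$T\le\frac\delta{\sqrt\beta}\min\left\{\frac k{\kappa^2},\ \frac{k^{3/2}}{\kappa\sqrt{S'}}\right\}. \tag{11}$$
By (10), $T\ge1$. We will derive a contradiction. Note that $N$ can exceed any fixed polynomial in $k$ and $T$.

**Step 3: Derivatives.** Let $A(\phi)$ be the acceptance probability of any $t$-query algorithm run on $U_{\theta,\phi}$. Write $\partial,\bar\partial$ for the Wirtinger derivatives in the coordinates of $\phi$. We claim that the derivative arrays have Euclidean norm
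$$\|\partial^j\bar\partial^{j'}A\|\le(\pi t)^{j+j'}N^{\min\{j,j'\}/2}. \tag{12}$$

After purification, $A$ is a matrix element of a product of contractions and $2t$ exponentials, of total duration $\pi t$. Controls and inverses tensor the generator with a diagonal matrix with entries in $\{0,\pm1\}$. This affects none of the norm bounds here or below.

By Duhamel's formula, a derivative of order $l$ is an integral over $[0,\pi t]^l$ of the same matrix element with $l$ insertions. Up to sign, $\bar\partial_{x,i}$ inserts $E_{x,i}=\sqrt{P_\theta(x)}|0\rangle\langle x,i|$, and $\partial_{x,i}$ inserts $E_{x,i}^\dagger$. For every vector $f$,
$$\sum_{x,i}\|E_{x,i}f\|^2\le\|f\|^2,\qquad\sum_{x,i}\|E_{x,i}^\dagger f\|^2\le N\|f\|^2 .$$
Summing over one index at a time gives the bound with $N^{j/2}$. Since $A$ is real, conjugation exchanges $j$ and $j'$, which proves (12). The same formula bounds the third derivative along a real coordinate by $(\pi t)^3$.

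**Step 4: Passing to Gaussian vectors.** For each $x$ independently, let $\phi_x$ be the uniform superposition over a random subset that contains each $i$ independently with probability $N^{-1/2}$. If the subset is empty, use a basis vector. These are valid oracles, so (9) holds with probability at least $2/3$. For each $\theta$, let $A(\phi)$ be the probability of (9). We make three replacements.

1. Replace the coordinates by the centered subset indicators, scaled to variance $1/N$. Each $\phi_x$ moves by $O(N^{-1/4})$ in root mean square. So $\mathbb EA$ changes by $O(TN^{-1/4})$.
2. Replace these $KN$ independent variables, one at a time, by real Gaussians of variance $1/N$. The third absolute moments are $O(N^{-5/4})$. By Taylor's theorem, the total change is $O(KT^3N^{-1/4})$.
3. Interpolate the covariance linearly to that of circular complex Gaussians with $\mathbb E|\phi_{x,i}|^2=1/N$. Along this path, the derivative of $\mathbb EA$ is $-N^{-1}\mathrm{Re}\sum_{x,i}\mathbb E\,\partial_{x,i}^2A$. By (12) and Cauchy–Schwarz, this is $O(T^2\sqrt{K/N})$.

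From now on, $\phi$ has this complex Gaussian law, independently of $\theta$. Event (9) still has probability at least $1/2$. Fix the algorithm's classical randomness so that this remains true. Then (10) holds.

We also need a moment bound. For any $t$-query acceptance probability $A$, (12) and (F4) give $\|A_j\|_2\le(5tN^{-1/4})^j$. Moreover $\|A_j\|_2\le(\mathbb EA)^{1/2}$. Take the geometric mean of these bounds, apply (F4) again, and sum over $j$. For $r\geq2$ this gives
$$\|A\|_r\le2(\mathbb EA)^{1/4}\qquad\text{whenever }N\ge(20tr)^4. \tag{13}$$

**Step 5: Cutting the computation.** Divide the algorithm into $M=\lceil\delta k/S'\rceil$ rounds of at most $t=\lceil T/M\rceil$ queries. Consider one round. Let $\tau$ be the classical record before it, and let $o$ be the record it produces.

Define $\bar q_\tau(o\mid\theta)$ as the law of $o$ when the round starts from the maximally mixed state and uses a fresh Gaussian $\phi$. For the first round, use the true initial state instead. We claim that
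$$\mathbb E\ln\frac{\Pr(o\mid\theta,\tau)}{\bar q_\tau(o\mid\theta)}\le CS. \tag{14}$$
For the first round, the left side is zero. A later round exists only if $S<k$, so we may apply (13) with $r=2S(T+1)$.

Every state on $S$ qubits is at most $2^S$ times the maximally mixed state. Let $P_0$ be the law of the record when every operation receives the maximally mixed state. Then $\Pr(\tau\mid\theta,\phi)\le e^{r/2}P_0(\tau)$. Hence the density $D$ of $\phi$ given $(\theta,\tau)$, relative to its prior, is at most $e^\Lambda$, where
$$\Lambda=\frac r2+\ln\frac{P_0(\tau)}{\Pr(\tau\mid\theta)}.$$
Markov's inequality gives $\Pr[\Lambda>r/2+v]\le e^{-v}$. The logarithm in (14) is at most $S+\Lambda$, so histories with $\Lambda>r$ contribute $O(1)$.

For the other histories, $\mathbb ED=1$ and $D\le e^r$ imply $\|D\|_{r/(r-1)}\le e$. The set of $o$ where the logarithm exceeds $v$ has $\bar q_\tau$-probability at most $e^{-v}$. By domination of the initial state, Hölder's inequality and (13), its true conditional probability is at most $2^S\cdot2e\cdot e^{-v/4}$. Integrating this tail bound, truncated at $1$, proves (14).

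**Step 6: Complex continuation of one round.** Fix $\tau$ and purify the experiment that defines $\bar q_\tau$. For complex vectors $u,v$ indexed by types, replace the generator $|\psi\rangle\langle0|-|0\rangle\langle\psi|$ by
$$\sum_x\big(u_x|x,\phi_x\rangle\langle0|-v_x|0\rangle\langle x,\phi_x|\big).$$
Let $\Phi(u,v)$ be the final vector, and let $\Phi_o$ be its component with record $o$. Put
$$Q_\tau(o\mid u,v)=\mathbb E_\phi\|\Phi_o(u,v)\|^2,\qquad Z_\tau(u,v)=\sum_oQ_\tau(o\mid u,v).$$
These functions do not involve $\theta$. We have $0<Z_\tau<\infty$, because the exponentials are invertible and grow at most exponentially in $\|\phi\|$. At $u=v=\sqrt{P_\theta}$, the function $Q_\tau$ equals $\bar q_\tau(\cdot\mid\theta)$.

Given $\theta$, draw a noisy parameter
$$u_x=\sqrt{P_\theta(x)}\,e^{\xi_x},\qquad v_x=\frac{P_\theta(x)+\zeta_x}{u_x}$$
for each informative $x$. Here $\xi_x$ is uniform in the complex disc of radius $\kappa$, and $\zeta_x$ is circular Gaussian with $\mathbb E|\zeta_x|^2=\sigma^2=(\kappa\beta/k)^2$. All these variables are independent. For the other types, keep $u_x=v_x=\sqrt{P_\theta(x)}$.

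With $B=t^2\kappa^2\beta/k+t\kappa^2\sqrt\beta$, we claim that
$$I(\theta;u,v)\le Ck/\Gamma, \tag{15}$$
$$\mathbb E_{\xi,\zeta}\ln Q_\tau(o\mid u,v)\ge\ln\bar q_\tau(o\mid\theta), \tag{16}$$
$$\ln\mathbb E_{\xi,\zeta}Z_\tau(u,v)\le C(1+B). \tag{17}$$

For (15), note that $(u,v)$ is a function of the variables $\frac12\ln P_\theta(x)+\xi_x$ and $P_\theta(x)+\zeta_x$. Flipping $\theta_j$ affects four of them, and changes their joint law by $O(\gamma/\kappa)$ in total variation. They therefore carry $O(1/\Gamma)$ information about $\theta_j$. The groups for different $j$ are independent.

For (16), the map $(\xi,\zeta)\mapsto\Phi_o$ is entire, with values in the Hilbert space of square-integrable functions of $\phi$. The logarithm of its norm is subharmonic on every complex line. The law of $(\xi,\zeta)$ is invariant under a common phase rotation, so the sub-mean inequality gives (16).

**Step 7: Proof of (17).** Fix $\phi$ and put $G=\max\{1,\max_x\|\phi_x\|\}$. Multiplying each informative $\phi_x$ by an independent uniform phase preserves the Gaussian law. We may therefore average over these phases first.

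Expand $\Phi$ in its Fourier series in the phases, with frequencies $\nu\in\mathbb Z^{2k}$. The initial vector has frequency $0$. The generator becomes $\sum_x(u_xJ_x-v_xJ_x^\dagger)$. Here $J_x$ applies $|x,\phi_x\rangle\langle0|$ and, for informative $x$, raises $\nu_x$ by one. The $J_x$ have orthogonal ranges and norms at most $G$.

In every monomial of the coefficient $\Phi_\nu$, the degree in $u_x$ minus the degree in $v_x$ equals $\nu_x$. Thus
$$\Phi_\nu(u,v)=e^{\xi\cdot\nu}\chi_\nu,$$
where $\chi$ is the final vector for $\xi=0$ and the same $\zeta$. Also
$$\mathbb E_\xi|e^{\xi\cdot\nu}|^2\le e^{V(\nu)},\qquad V(\nu)=\sum_x\ln\cosh(2\kappa\nu_x).$$
By Parseval's identity, it suffices to bound $\mathbb E_\zeta\sum_\nu e^{V(\nu)}\|\chi_\nu\|^2$.

*Weights.* Fix an integer $l\ge0$. Let $W$ multiply frequency $\nu$ by $e^{\min\{V(\nu),l\}}$. It commutes with all operations between queries. Let $\Delta_x(\nu)$ be the change in $\min\{V,l\}$ when $\nu_x$ is raised by one, and set $\Delta_x=0$ for the other types. Then
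$$|\Delta_x|\le2\kappa\min\{1,\ |\tanh(2\kappa\nu_x)|+2\kappa\},$$
and all $\Delta_x$ vanish if $V(\nu)>l+2$. Since $\tanh^2\le2\ln\cosh$,
$$\sum_x\Delta_x(\nu)^2\le C\kappa^2(l+1+k\kappa^2).$$

*The unperturbed evolution.* At $\zeta=0$, the generator $\mathsf G=\sum_x\sqrt{P_\theta(x)}(J_x-J_x^\dagger)$ is anti-Hermitian, and
$$W\mathsf GW^{-1}-\mathsf G=\sum_x\sqrt{P_\theta(x)}\big[J_x(e^{\Delta_x}-1)-(e^{-\Delta_x}-1)J_x^\dagger\big].$$
By orthogonality of the ranges, its norm is at most $\varrho=CG\kappa\sqrt{(\beta/k)(l+1+k\kappa^2)}$. So the conjugated evolution over any duration $t'$ has norm at most $e^{\varrho t'}$. The round has total duration at most $2t$.

*The perturbation.* After conjugation by $W$, the perturbation is $\sum_x\zeta_xN_x$, where $N_x=-P_\theta(x)^{-1/2}e^{-\Delta_x}J_x^\dagger$ and $x$ is informative. These operators satisfy
$$\sum_x\|N_xf\|^2\le CG^2(k/\beta)\|f\|^2 .$$
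The term of order $j$ in the Dyson series for $W\chi$ is an integral over a simplex of volume at most $(2t)^j/j!$. Its integrand has the form
$$\sum_{x_1,\dots,x_j}\zeta_{x_1}\cdots\zeta_{x_j}f_{x_1\dots x_j},\qquad\sum\|f_{x_1\dots x_j}\|^2\le e^{4\varrho t}(CG^2k/\beta)^j .$$
By Wick's formula, the second moment of the integrand is at most $j!\,\sigma^{2j}\sum\|f_{x_1\dots x_j}\|^2$. Terms of different orders are orthogonal. Summing over $j$,
$$\mathbb E_\zeta\|W\chi\|^2\le\exp(4\varrho t+CG^2B)\le\exp\big(\tfrac{l+1}2+CG^2B\big),$$
where the last step uses $\varrho t\le CG(\sqrt{B(l+1)}+B)$.

*Summation.* It follows that $\mathbb E_\zeta\sum_{V(\nu)\ge l}\|\chi_\nu\|^2\le Ce^{-3l/2+CG^2B}$. Multiplying by $e^{l+1}$ and summing over $l$ gives
$$\mathbb E_\zeta\sum_\nu e^{V(\nu)}\|\chi_\nu\|^2\le Ce^{CG^2B}.$$
Finally, $\mathbb Ee^{N\|\phi_x\|^2/2}=2^N$. For $0\le b\le N/2$, this implies $\mathbb Ee^{bG^2}\le e^{2b}(1+K(2/e)^N)\le2e^{2b}$. Taking $b=CB$ proves (17).

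**Step 8: Adding the rounds.** Let $\mathbf o=(o_1,\dots,o_M)$ be the full record, and let $\tau_i$ be its part before round $i$. Define
$$\mathsf R(\mathbf o)=\mathbb E_{u,v}\prod_{i=1}^M\frac{Q_{\tau_i}(o_i\mid u,v)}{Z_{\tau_i}(u,v)},$$
where $(u,v)$ has its marginal law, averaged over $\theta$. This is a probability distribution that does not depend on $\theta$.

Let $D_\theta$ be the relative entropy of the law of $(u,v)$ given $\theta$ with respect to this marginal. Change measure to the conditional law and apply Jensen's inequality. With (16) and (17), this gives, for every $\theta$,
$$\ln\mathsf R(\mathbf o)\ge\sum_i\ln\bar q_{\tau_i}(o_i\mid\theta)-CM(1+B)-D_\theta .$$
We have $I(\theta;\mathbf o)\le\mathbb E\ln[\Pr(\mathbf o\mid\theta)/\mathsf R(\mathbf o)]$ and $\mathbb ED_\theta=I(\theta;u,v)$. Therefore (14) and (15) give
$$I(\theta;\mathbf o)\le C\big(k/\Gamma+S(M-1)+M+MB\big).$$
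The choice of $M$ gives $S(M-1)\le\delta k$ and $M\le\delta k+1$. By (11),
$$MB\le\frac{2T^2\kappa^2\beta}{kM}+T\kappa^2\sqrt\beta+3M\le6\delta k+3 .$$

**Conclusion.** We obtain $I(\theta;\mathbf o)\le C(k/\Gamma+\delta k+1)$, with $C$ independent of $\Gamma$ and $\delta$. For large $\Gamma$, small $\delta$ and large $k$, this contradicts (10). So (11) is impossible. Since $\kappa=32\Gamma\epsilon\sqrt k$,
$$T\ge\frac c{\sqrt\beta}\min\left\{\frac1{\epsilon^2},\ \frac k{\epsilon\sqrt{\min\{S,k\}}}\right\}.$$
If $k$ is of order $d$, this is the claim. Otherwise $k$ is of order $\epsilon^{-2}$. The second entry is then at least $\sqrt k/\epsilon=\Omega(\epsilon^{-2})$, and the claim follows again. ∎

## Appendix C. Resource Analysis: Logical Qubits

Proposition 3 can be read as a hardware requirement. Under its assumptions and with its constant $c$, an algorithm that uses $T<c/(\epsilon^2\sqrt\beta)$ queries needs
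$$S\ge\frac{c^2d^2}{\beta\epsilon^2T^2}$$
logical qubits. For example, if $d\le\epsilon^{-2+\eta}$ for a fixed $\eta>0$ and $\beta$ is fixed, the optimal count $\tilde O(\sqrt d/\epsilon)$ requires $\tilde\Omega(d)$ qubits.

This requirement holds for every gate set and any amount of classical assistance. The matching upper bound treats rotations controlled by the scenario as free. Computing their angles by reversible arithmetic may take further workspace, which depends on how the losses are represented.
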